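\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcu}{\mathcal{U}}
\newcommand{\nb}[1]{\|#1\|_{\hat b}}

\title{A short analysis of weighted-norm preconditioning\\
for a linear multi-layer tide model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cotter, Kirby, and Morris proved continuity and inf-sup bounds for an implicit time step of a linearized multi-layer tide model, measured in the weighted norm that defines their preconditioner.
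We give a shorter proof of this result, with better constants.
It covers positive densities increasing with depth, bounded nonnegative linear damping, and any conforming mixed pair whose elevation space contains the divergences of its momentum space.
The preconditioned operator is described by a pointwise formula and one variational equation.
Testing that equation with the output gives continuity, and testing it with the input gives the inf-sup bound.
One further inequality raises the inf-sup constant to $(\sqrt5-1)/2$, the best value independent of the parameters.
We also shorten the analysis of the matrix that couples the layers.
\end{abstract}

\section{Introduction}
Implicit time stepping lets a tide model take steps that are not limited by the fastest gravity waves, at the price of a large nonsymmetric linear system at each step.
Mixed finite elements for the single-layer model were analyzed by Cotter and Kirby~\cite{CK}.
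Kirby and Kernell~\cite{KK} preconditioned the resulting systems with a parameter-weighted inner product on $H(\mathrm{div})\times L^2$, in the spirit of~\cite{MW}.
Cotter, Kirby, and Morris~\cite{CKM} extended the model and the preconditioner to a fluid with $N$ layers.
Their main result~\cite[Theorems~3.1 and~3.2]{CKM} is that, in the weighted norm, the continuity constant is at most $\max\{2,\kappa\}$ and the inf-sup constant is at least $1/(2\sqrt3)$.
The number $\kappa$, defined in~\eqref{eq:m} below, measures rotation and damping over one step.

The proofs in~\cite{CKM,KK} are elementary and follow a common pattern for inf-sup conditions.
One designs a test function in the product space, expands the form, absorbs a cross term by Young's inequality, and then estimates the norm of the test function.
The framework of Hong, Kraus, Lymbery, and Philo~\cite{HKLP} for symmetric perturbed saddle point problems proceeds in the same way.
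For symmetric systems there is also a spectral route, which produces sharp bounds involving the golden ratio; see~\cite{Bacuta,Kuznetsov,MGW} and the results collected in~\cite[Section~3]{PP}.
Those bounds cover the tide model without rotation or damping, but the Coriolis term destroys the symmetry that they use.

Here, we work directly with the preconditioned operator.
When $\nabla\cdot V_h\subset W_h$, the discrete mass equation holds pointwise and can be solved for the elevation.
What remains is coercive, with constant one, in exactly the norm that the preconditioner puts on the momentum.
There is then no test function to design or estimate and no cross term to absorb.
Eliminating the elevation is a standard device, which also underlies the second-order formulation in~\cite{CK}; our contribution is the short proof that it yields.
Under the hypotheses of~\cite{CKM}, the needed parts of which are listed in Section~\ref{sec:model}, we recover the main result with better constants in Theorems~\ref{thm:upper} and~\ref{thm:lower}.
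The material after those two theorems is not used in their proofs.
It sharpens the constants and gives short derivations of the supporting results of~\cite{CKM}, two of which need a restriction that is left implicit there.

\section{Model and discretization}
\label{sec:model}
Consider $N$ layers of fluid over a domain $\Omega\subset\mathbb{R}^2$, numbered from the top, with constant densities $0<\rho_1<\dots<\rho_N$.
Let $\bu=(\bu_1,\dots,\bu_N)$ collect the linearized momenta and $\be=(\eta_1,\dots,\eta_N)$ the disturbances in layer thickness, which we call elevations.
The nondimensional model derived in~\cite{CKM} is
\begin{equation}
\mcm\,\partial_t\bu+\epsilon^{-1}\mcm\bu^\perp+Fr^2\,\nabla(\mca\be)+\mcb\bu=F,
\qquad
\partial_t\be+\nabla\cdot\bu=0.
\end{equation}
The parameters $\epsilon$ and $Fr$ are positive, and $\perp$ turns each $\bu_i$ through a right angle.
The matrix $\mcm$ is diagonal, and its entries (density divided by resting thickness) are positive functions bounded above and away from zero.
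The damping matrix $\mcb$ is diagonal, bounded, and positive semidefinite.
Writing $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm summed over the layers, and $(\bu,\bv)_\mcm=(\mcm\bu,\bv)$, we fix $C_\mcm>0$ and $B^*\ge0$ such that
\begin{equation}
\label{eq:coeff}
C_\mcm\|\bu\|\le\|\bu\|_\mcm,\qquad \|\mcb\bu\|\le B^*\|\bu\|.
\end{equation}

The layers interact through $\mca_{ij}=\rho_{\min\{i,j\}}$.
Put $\delta_1=\rho_1$ and $\delta_\ell=\rho_\ell-\rho_{\ell-1}$ for $\ell\ge2$.
Then $\mca_{ij}=\sum_{\ell\le\min\{i,j\}}\delta_\ell$, so that
\begin{equation}
\label{eq:squares}
\bz^T\mca\bz=\sum_{\ell=1}^N\delta_\ell\,(z_\ell+\dots+z_N)^2,\qquad \bz\in\mathbb{R}^N.
\end{equation}
In particular, $\mca$ is positive definite and $(\be,\bw)_\mca=(\mca\be,\bw)$ is an inner product.

Let $V_h\subset H(\mathrm{div};\Omega)$ and $W_h\subset L^2(\Omega)$ be finite-dimensional spaces with
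\begin{equation}
\label{eq:compatible}
\nabla\cdot V_h\subset W_h,
\end{equation}
such as a Raviart--Thomas or Brezzi--Douglas--Marini pair on triangles.
One step of the implicit midpoint rule ($k=\Delta t/2$) or backward Euler ($k=\Delta t$) asks for $(\bu,\be)\in V_h^N\times W_h^N$ with
\begin{equation}
\label{eq:step}
\begin{aligned}
m(\bu,\bv)-Fr^2k\,(\be,\nabla\cdot\bv)_\mca&=(F_1,\bv), &&\bv\in V_h^N,\\
(\be+k\nabla\cdot\bu,\bw)&=(F_2,\bw), &&\bw\in W_h^N,
\end{aligned}
\end{equation}
where $m(\bu,\bv)=(\bu,\bv)_\mcm+\epsilon^{-1}k\,(\bu^\perp,\bv)_\mcm+k\,(\mcb\bu,\bv)$.
We allow any $k>0$.
Since $\bu_i^\perp$ is orthogonal to $\bu_i$ and has the same length, the sign of $\mcb$ and~\eqref{eq:coeff} give
\begin{equation}
\label{eq:m}
m(\bu,\bu)\ge\|\bu\|_\mcm^2,\qquad
m(\bu,\bv)\le\kappa\|\bu\|_\mcm\|\bv\|_\mcm,\qquad
\kappa=1+\frac k\epsilon+\frac{kB^*}{C_\mcm^2}.
\end{equation}
The assumptions of this section are in force throughout the paper.

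\section{The weighted-norm preconditioner}
\label{sec:pc}
We abbreviate
\[
d\bu=k\nabla\cdot\bu,\qquad
\langle\be,\bw\rangle=Fr^2(\be,\bw)_\mca,\qquad
c(\bu,\bv)=(\bu,\bv)_\mcm+\langle d\bu,d\bv\rangle,
\]
and write $|\cdot|$ and $\|\cdot\|_c$ for the norms of these two inner products.
For $x=(\bu,\be)$ and $y=(\bv,\bw)$ in $V_h^N\times W_h^N$, the bilinear form and weighted inner product of~\cite[(3.4) and (3.5)]{CKM} are
\begin{align}
\hat a(x,y)&=m(\bu,\bv)-\langle\be,d\bv\rangle+\langle\be+d\bu,\bw\rangle,\\
\hat b(x,y)&=c(\bu,\bv)+\langle\be,\bw\rangle.
\end{align}
The preconditioned operator $T$ is defined by $\hat b(Tx,y)=\hat a(x,y)$ for all $y$.
Hence
\begin{equation}
\label{eq:riesz}
\sup_{y\ne0}\frac{\hat a(x,y)}{\nb{y}}=\nb{Tx},
\end{equation}
and continuity and inf-sup stability are just upper and lower bounds on $\nb{Tx}/\nb{x}$.

Write $Tx=(\bff,\bg)$.
Since $\be+d\bu\in W_h^N$ by~\eqref{eq:compatible}, the definition of $T$ reads
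\begin{equation}
\label{eq:T}
\bg=\be+d\bu,\qquad
c(\bff,\bv)=m(\bu,\bv)-\langle\be,d\bv\rangle\quad\text{for all }\bv\in V_h^N.
\end{equation}
The formula for $\bg$ does not depend on the inner product used in the terms containing $\bw$.
So $T$ is also the operator used in practice, namely~\eqref{eq:step} preconditioned by the block diagonal form $c(\bu,\bv)+(\be,\bw)$.
We obtain the upper bound by taking $\bv=\bff$ in~\eqref{eq:T} and the lower bound by taking $\bv=\bu$.

\begin{theorem}
\label{thm:upper}
For all $x,y\in V_h^N\times W_h^N$,
\[
\hat a(x,y)\le\max\{\sqrt3,\kappa\}\,\nb{x}\nb{y}.
\]
\end{theorem}
\begin{proof}
Take $\bv=\bff$ in~\eqref{eq:T}.
By~\eqref{eq:m} and the Cauchy--Schwarz inequality,
\[
\|\bff\|_c^2\le\kappa\|\bu\|_\mcm\|\bff\|_\mcm+|\be|\,|d\bff|
\le\bigl(\kappa^2\|\bu\|_\mcm^2+|\be|^2\bigr)^{1/2}\|\bff\|_c.
\]
Therefore
\begin{equation}
\label{eq:upper}
\nb{Tx}^2\le\kappa^2\|\bu\|_\mcm^2+|\be|^2+\bigl(|\be|+|d\bu|\bigr)^2
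\le\max\{3,\kappa^2\}\nb{x}^2,
\end{equation}
and~\eqref{eq:riesz} gives the claim.
\end{proof}

\begin{theorem}
\label{thm:lower}
For all $x\in V_h^N\times W_h^N$,
\[
\sup_{y\ne0}\frac{\hat a(x,y)}{\nb{y}}\ge\frac1{\sqrt7}\,\nb{x}.
\]
\end{theorem}
\begin{proof}
Take $\bv=\bu$ in~\eqref{eq:T} and substitute $\be=\bg-d\bu$.
By~\eqref{eq:m},
\begin{equation}
\label{eq:energy}
\|\bu\|_c^2\le m(\bu,\bu)+|d\bu|^2=c(\bff,\bu)+\langle\bg,d\bu\rangle.
\end{equation}
As $|d\bu|\le\|\bu\|_c$, we get in turn
\begin{equation}
\label{eq:components}
\|\bu\|_c\le\|\bff\|_c+|\bg|\le\sqrt2\,\nb{Tx},\qquad
|\be|=|\bg-d\bu|\le\|\bff\|_c+2|\bg|\le\sqrt5\,\nb{Tx}.
\end{equation}
Thus $\nb{x}^2\le7\nb{Tx}^2$.
\end{proof}

Since $\sqrt3<2$ and $\sqrt7<2\sqrt3$, this completes the proof of Theorems~3.1 and~3.2 of~\cite{CKM}.

The constants can be sharpened at little cost.
In particular, using~\eqref{eq:energy} a second time, in place of the triangle inequality for $\be$, gives the best uniform inf-sup constant.

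\begin{proposition}
\label{prop:sharp}
With $\varphi=(1+\sqrt5)/2$, every $x\in V_h^N\times W_h^N$ satisfies
\[
\varphi^{-1}\nb{x}\le\nb{Tx}\le\max\{\varphi,\kappa\}\nb{x}.
\]
If $\nabla\cdot V_h\ne\{0\}$ and $Fr\to\infty$ with all other data fixed, then the inf-sup constant tends to $\varphi^{-1}$, and the lower limit of the continuity constant is at least $\varphi$.
\end{proposition}
\begin{proof}
The largest eigenvalue of $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ is $\varphi^2$, so $s^2+(s+t)^2\le\varphi^2(s^2+t^2)$ for real $s,t$.
Applied in~\eqref{eq:upper}, this gives the upper bound.
Together with~\eqref{eq:energy} and the first inequality of~\eqref{eq:components}, it also gives
\begin{align*}
\nb{x}^2=\|\bu\|_c^2+|\bg-d\bu|^2
&\le2\bigl(\|\bu\|_c^2-\langle\bg,d\bu\rangle\bigr)+|\bg|^2
\le2\|\bff\|_c\|\bu\|_c+|\bg|^2\\
&\le\|\bff\|_c^2+\bigl(\|\bff\|_c+|\bg|\bigr)^2
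\le\varphi^2\nb{Tx}^2.
\end{align*}

For the last assertion, fix a field in $V_h^N$ with nonzero divergence and let $\bu$ be its positive multiple with $|d\bu|=1$.
As $Fr\to\infty$, we have $\|\bu\|_\mcm\to0$ and $\|\bu\|_c\to1$, while $\kappa$ does not change.
Take $\be=s\,d\bu$ for a fixed real $s$.
Then~\eqref{eq:T} gives $\bg=(s+1)d\bu$ and
\[
c(\bff+s\bu,\bv)=m(\bu,\bv)+s(\bu,\bv)_\mcm,
\]
so $\|\bff+s\bu\|_c\to0$ by~\eqref{eq:m}.
Hence $\nb{Tx}^2/\nb{x}^2\to(s^2+(s+1)^2)/(s^2+1)$.
This limit equals $\varphi^{-2}$ at $s=-1/\varphi$ and $\varphi^2$ at $s=\varphi$.
\end{proof}

\section{More about the coupling matrix}
\label{sec:A}
So far we have used only that $\mca$ is constant, symmetric, and positive definite.
To reduce the cost of inverting $c$, one also wants to know its inverse and its extreme eigenvalues.
These are found in~\cite[Section~4]{CKM} by checking a matrix product entry by entry and by using Gerschgorin disks and Rayleigh quotients.
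We read them off from~\eqref{eq:squares}.
That identity is classical.
It is the usual factorization of the covariance matrix of a random walk, and its partial sums are the interface displacements used as unknowns in multi-layer models, for example in~\cite{Duchene}.

\subsection{The inverse}
Let $\mcd=\operatorname{diag}(\delta_1,\dots,\delta_N)$ and $(\mcu\bz)_\ell=z_\ell+\dots+z_N$.
The inverse of $\mcu$ is the bidiagonal matrix $\mcg$ given by $(\mcg\bz)_i=z_i-z_{i+1}$, where $z_{N+1}=0$.

\begin{proposition}
The matrix $\mca^{-1}$ is symmetric and tridiagonal, with $(\mca^{-1})_{NN}=1/\delta_N$ and
\[
(\mca^{-1})_{ii}=\frac1{\delta_i}+\frac1{\delta_{i+1}},\qquad
(\mca^{-1})_{i,i+1}=-\frac1{\delta_{i+1}},\qquad 1\le i<N.
\]
\end{proposition}
\begin{proof}
Identity~\eqref{eq:squares} says that $\mca=\mcu^T\mcd\,\mcu$, so $\mca^{-1}=\mcg\mcd^{-1}\mcg^T$.
Its quadratic form is $z_1^2/\delta_1+\sum_{\ell\ge2}(z_\ell-z_{\ell-1})^2/\delta_\ell$, which has the stated coefficients.
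\end{proof}

\subsection{The extreme eigenvalues}
Let $\lambda_1\ge\dots\ge\lambda_N>0$ be the eigenvalues of $\mca$.
For $N\ge2$, let $\delta_*$ and $\delta^*$ be the smallest and largest of the density jumps $\delta_2,\dots,\delta_N$.

\begin{proposition}
We have $N\rho_1\le\lambda_1\le\rho_1+\dots+\rho_N$.
If $N\ge2$ and $\rho_N\le2\rho_1$, then $\lambda_N\ge\delta_*/4$.
If $N\ge4$, then $\lambda_N\le3\delta^*/10$.
\end{proposition}
\begin{proof}
The upper bound on $\lambda_1$ is the trace.
For the lower bound, take $\bz=(1,\dots,1)^T$ and keep only the first term of~\eqref{eq:squares}.

If $\rho_N\le2\rho_1$, then $\delta_1\ge\rho_N-\rho_1\ge\delta_*$.
Since $\mcg$ is the identity minus a shift, $\|\bz\|_2\le2\|\mcu\bz\|_2$.
Thus $\bz^T\mca\bz\ge\delta_*\|\mcu\bz\|_2^2\ge\delta_*\|\bz\|_2^2/4$.

Finally, $\bz=(-1,2,-2,1,0,\dots,0)^T$ has $\bz^T\bz=10$ and $\bz^T\mca\bz=\delta_2+\delta_3+\delta_4\le3\delta^*$.
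\end{proof}

The last bound is stated in~\cite{CKM} without a condition on $N$, although the proof there uses $N\ge5$.
It can fail for $N=2$ and $N=3$.
Indeed, if $\rho_1$ is fixed and all jumps equal $\delta\to0$, then $\delta\mca^{-1}$ tends to the Laplacian of a path with $N$ vertices.
Its largest eigenvalue is $2$ or $3$, respectively, so $\lambda_N/\delta$ tends to $1/2$ or $1/3$.

\section{Sparser forms of the preconditioner}
The form $c$ couples every pair of layers.
Two remedies are proposed in~\cite[Section~5]{CKM}, and each has a short analysis.

\subsection{Dropping the coupling between layers}
Replacing $\mca$ by the identity in $c$ gives
\[
\hat c(\bu,\bv)=(\bu,\bv)_\mcm+Fr^2k^2(\nabla\cdot\bu,\nabla\cdot\bv).
\]
The comparison of $c$ with $\hat c$ in~\cite{CKM} optimizes a splitting parameter for each of the two bounds.
We use instead that their ratio is a weighted mean of $1$ and a Rayleigh quotient of $\mca$.

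\begin{theorem}
Suppose that the inverse inequality $\|\nabla\cdot\bu\|\le C_Ih^{-1}\|\bu\|_\mcm$ holds on $V_h^N$, and put
\[
q=C_I\,k\,Fr,\qquad
\chi_0=\frac{\lambda_Nq^2+h^2}{q^2+h^2},\qquad
\chi_1=\frac{\lambda_1q^2+h^2}{q^2+h^2}.
\]
Then, for all $\bu\in V_h^N$,
\[
\min\{1,\chi_0\}\,\hat c(\bu,\bu)\le c(\bu,\bu)\le\max\{1,\chi_1\}\,\hat c(\bu,\bu).
\]
\end{theorem}
\begin{proof}
If $\nabla\cdot\bu=0$, then $c(\bu,\bu)=\hat c(\bu,\bu)$.
Otherwise,
\[
\frac{c(\bu,\bu)}{\hat c(\bu,\bu)}=(1-\theta)+\theta\lambda,\qquad
\lambda=\frac{\|\nabla\cdot\bu\|_\mca^2}{\|\nabla\cdot\bu\|^2},\qquad
\theta=\frac{Fr^2k^2\|\nabla\cdot\bu\|^2}{\hat c(\bu,\bu)}.
\]
The inverse inequality gives $0\le\theta\le q^2/(q^2+h^2)$, so the ratio lies between $1$ and $(\lambda q^2+h^2)/(q^2+h^2)$.
The latter number is in $[\chi_0,\chi_1]$ because $\lambda_N\le\lambda\le\lambda_1$.
\end{proof}

When $\lambda_N\le1\le\lambda_1$, the constants are $\chi_0$ and $\chi_1$, as in~\cite[Theorem~5.1]{CKM}.
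This condition is used tacitly there, since it is what places the splitting parameters in $[0,1]$.
It is necessary for those constants whenever $V_h$ contains a nonzero divergence-free field, for which the ratio is $1$.

\subsection{A block tridiagonal form}
The second remedy is a change of variables, which the factorization $\mca=\mcu^T\mcd\,\mcu$ makes explicit.
Put $\tilde\bu=\mcu\bu$, so that $\tilde\bu_\ell$ is the total momentum of layers $\ell$ through $N$, and likewise $\tilde\bv=\mcu\bv$.
The constant matrix $\mcu$ maps $V_h^N$ onto itself and commutes with the divergence.
Therefore
\[
c(\bu,\bv)=(\mcg^T\mcm\mcg\,\tilde\bu,\tilde\bv)
+Fr^2k^2(\mcd\,\nabla\cdot\tilde\bu,\nabla\cdot\tilde\bv).
\]
Here $\mcg^T\mcm\mcg$ is tridiagonal and $\mcd$ is diagonal, so each layer meets only its neighbors.
No approximation has been made, and the bounds of Section~\ref{sec:pc} hold when the preconditioner is applied in these variables.

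\section{Conclusions and future work}
Both estimates for the weighted-norm preconditioner of~\cite{CKM} follow from testing the single equation~\eqref{eq:T}.
The argument uses only the two bounds~\eqref{eq:m}, the inclusion~\eqref{eq:compatible}, and the fact that $\mca$ defines an inner product.
This explains why the mesh, the number of layers, and the density jumps do not appear in the constants.

As in~\cite{CKM}, the estimates control the singular values of $T$ in the weighted norm.
For a nonnormal operator these do not by themselves determine a GMRES convergence rate, and we have not proved one.
It would also be interesting to see whether the same elimination helps with the coupled stages of higher-order implicit Runge--Kutta methods.

\end{document}
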